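\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=.9in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\gnp}{\mathbf{G}(n,p)}
\newcommand{\xnp}{\mathbf{X}(n,p)}
\newcommand{\multixnp}{\mathbf{X}(n,\mathbf{p})}
\newcommand{\Bin}{\mathrm{Binomial}}

\title{\bf Optimal Vertex Orders for Lexicographical Matchings in\\ Dense Random Simplicial Complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lexicographical acyclic partial matching of a simplicial complex depends on an order of the vertices. We ask how few critical simplices it leaves in a dense random complex when the order is chosen after seeing the complex. In the random clique complex $\xnp$, a fixed order leaves $\Theta(n^k)$ critical $k$-simplices on average. We find a sharp threshold $\tau_k$ above which some order leaves none. Below it, the best order leaves $n^{\theta_k(p)+o(1)}$, for an explicit exponent $\theta_k(p)$. A greedy order has a strictly larger threshold and exponent. When $p+p^k<1$, improving its exponent in polynomial time is equivalent to Karp's problem of finding large cliques in random graphs. For the multi-parameter random simplicial complex we prove an approximation of the critical simplex count that holds for all $n!$ orders at once, and use it to find the asymptotics of the best and the worst order.
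\end{abstract}

\section{Introduction}

Discrete Morse theory \cite{forman} shortens homology computations by pairing off simplices and keeping only the unpaired, or \emph{critical}, ones. One of the cheapest pairings is the lexicographical matching, which underlies the apparent pairs of the software Ripser \cite{ripser}. Tem\v{c}inas, Nanda and Reinert \cite{tnr1,tnr2} proposed its critical simplex counts on dense random complexes as a benchmark for such reductions and as a test statistic. They work with the multi-parameter complex $\multixnp$, in which an $i$-simplex whose boundary is present is included with probability $p_i$. The clique complex $\xnp$ of the random graph $\gnp$ is the case $\mathbf p=(p,1,1,\ldots)$. In the \emph{dense} regime the probabilities do not depend on $n$.

Unlike subcomplex counts, critical simplex counts change when the vertices are relabelled. In \cite{tnr1,tnr2} the labels are fixed before the complex is sampled, but a user who holds the complex is free to choose them. This raises three questions:
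\begin{enumerate}
\item How few critical simplices does the best vertex order leave?
\item How close to the optimum can an efficient algorithm get?
\item Over what range can relabelling move the test statistic?
\end{enumerate}
We answer these by relating the counts to a single sequence, the numbers of earlier neighbours of the successive vertices.

\subsubsection*{Limits of the lexicographical matching}

For fixed $p$ and $k$, the complex $\xnp$ is $k$-connected with high probability \cite{kahle09}. Homology therefore forces no critical $k$-simplices, although a fixed order leaves $\Theta(n^k)$ on average. We show that for large $p$ this excess is due entirely to the order. For small $p$ a power of $n$ can be saved, but a smaller power of $n$ survives every relabelling.

\subsubsection*{Sorting as a preprocessing step}

The order matters in practice. Bauer and Roll \cite[Remark 6]{bauerroll} report a persistence computation on genome data that dropped from a day to about two minutes when the input was re-sorted. We analyse a classical sorting rule on random input and identify the obstacle to improving it.

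\subsubsection*{Sensitivity of the test statistic}

The labels in observed data may be correlated with the structure of the complex. We show that in $\multixnp$ the labels alone can inflate the critical simplex count by a factor of order $\ln n$, and by no more. If the simplices of some dimension between $2$ and $k+1$ are filled in at random, then the labels can reduce the count in dimension $k$ only by a constant factor.

\subsection*{Main results}

Write $C_k(\pi)$ for the number of critical $k$-simplices under the vertex order $\pi$; the definitions are in Section \ref{sec:prelim}. For $p\in(0,1)$ and $k\ge1$ put
\begin{equation}\label{eq:kappa}
\kappa(p)=\max_{1\le x\le 1/p}\ \frac1x\left[\Big(x-\frac12\Big)\ln\frac1p+\frac{(x-1)^2}{2}\ln\frac{x-1}{1-p}-\frac{x^2}{2}\ln x+\frac{x-1}{2}\right]
\end{equation}
and
\[
\theta_k(p)=k+\frac{\ln(1-p^k)}{\kappa(p)},\qquad\qquad \gamma_k(p)=k+\frac{\ln(1-p^k)}{\ln(1/p)}.
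\]
By Lemma \ref{lem:calculus}, $\theta_k<\gamma_k<k$, and $\theta_k$ has a unique zero $\tau_k\in(0,1)$. Numerically $\tau_1\approx0.393$ and $\tau_2\approx0.623$, while $\tau_k^k\to(3-\sqrt5)/2$ as $k\to\infty$.

Our principal result describes the best order. We abbreviate ``with probability tending to $1$'' to w.h.p.

\begin{theorem}\label{thm:optimal}
Fix $p\in(0,1)$ and $k\geq1$, and consider $\xnp$.
\begin{enumerate}
\item If $p>\tau_k$, then w.h.p.\ some order $\pi$ has $C_0(\pi)=1$ and $C_1(\pi)=\dots=C_k(\pi)=0$.
\item If $p<\tau_k$, then w.h.p.\ $\min_\pi C_k(\pi)=n^{\theta_k(p)+o(1)}$.
\end{enumerate}
\end{theorem}

A single order attains these bounds in any fixed number of dimensions; see Proposition \ref{prop:upper}.

Next let $\pi^*$ be the order produced by \emph{maximum cardinality search} \cite{tarjan}. This rule repeatedly appends a vertex with the most neighbours among the vertices already listed, breaking ties by the smallest label.

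\begin{theorem}\label{thm:algorithm}
Fix $p\in(0,1)$ and $k\ge1$, and consider $\xnp$.
\begin{enumerate}
\item If $p^k>1/2$, then w.h.p.\ $C_1(\pi^*)=\dots=C_k(\pi^*)=0$. If $p^k<1/2$, then w.h.p.\ $C_k(\pi^*)=n^{\gamma_k(p)+o(1)}$.
\item Let $p^k<1/2$. For each $\delta>0$ there is $\epsilon>0$ such that, w.h.p., every order with $C_k(\pi)\le n^{\gamma_k(p)-\delta}$ begins with a clique of size at least $(1+\epsilon)\log_{1/p}n$.
\item Let $p+p^k<1$. For each $\epsilon>0$ there are $\delta>0$ and a polynomial-time algorithm which, w.h.p., converts every clique of size at least $(1+\epsilon)\log_{1/p}n$ into an order with $C_k(\pi)\le n^{\gamma_k(p)-\delta}$.
\end{enumerate}
\end{theorem}

Karp \cite{karp} asked in 1976 whether a clique of size $(1+\epsilon)\log_2n$ can be found in $\mathbf G(n,1/2)$ in polynomial time. To our knowledge this remains open. By parts 2 and 3, it is equivalent to finding an order of $\mathbf X(n,1/2)$ with at most $n^{\log_23-\delta}$ critical triangles, for some $\delta>0$.

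For the multi-parameter model we write, as in \cite{tnr2},
\[
\rho(l)=\prod_{i=1}^{l}p_i^{\binom li},\qquad \rho^+(l)=\prod_{i=1}^{l-1}p_i^{\binom l{i+1}},
\]
and we set
\[
q=\prod_{i=2}^{k+1}p_i^{\binom k{i-1}},\qquad z=1-\frac{\rho(k+1)}{p_1}.
\]
Let $b_j=b_j(\pi)$ be the number of earlier neighbours of the $j$-th vertex of $\pi$.

\begin{theorem}\label{thm:multi}
Fix $k\geq 1$, $p_1\in(0,1)$ and $p_2,\ldots,p_{k+1}\in(0,1]$. The following hold w.h.p.\ in $\multixnp$.
\begin{enumerate}
\item Uniformly over all orders $\pi$,
\[
\binom nk^{-1}C_k(\pi)=\rho^+(k+1)\sum_{j=1}^nz^{b_j(\pi)}-\rho^+(k)+O\big(n^{-1/2}\ln^4n\big).
\]
\item Both $\min_\pi C_k(\pi)$ and $C_k(\pi^*)$ equal $\binom nk\big(\rho^+(k)(q^{-1}-1)+o(1)\big)$.
\item $\max_\pi C_k(\pi)=(2+o(1))\,\rho^+(k+1)\binom nk\log_{1/(1-p_1)}n$.
\end{enumerate}
\end{theorem}

For a fixed order, the formula in the proof of \cite[Lemma 6.2]{tnr2} gives $\EE C_k\sim\binom nk\rho^+(k)((p_1q)^{-1}-1)$. Thus the best order removes the factor $p_1$ and nothing else. The leading constant in part 2 vanishes exactly when $p_2=\dots=p_{k+1}=1$. In that case Theorem \ref{thm:optimal} applies, since $C_k$ depends only on the $(k+1)$-skeleton.

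For example, the numbers of critical triangles in $\mathbf X(n,1/2)$ are asymptotically as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
worst order & fixed order (mean) & greedy order $\pi^*$ & best order\\ \hline
$\frac18n^2\log_2n$ & $\frac14n^2$ & $n^{1.58\ldots+o(1)}$ & $n^{1.21\ldots+o(1)}$\\ \hline
\end{tabular}
\end{center}

\subsection*{Related work}

Kahle applied lexicographical matchings to random clique complexes \cite{kahle09} and, with the vertices sorted geometrically, to random geometric complexes \cite{kahle11}. For a fixed order, expected counts in $\multixnp$ appear in \cite[Section 8]{bauerrathod}, and the dense regime is studied in \cite{tnr1,tnr2}. We take our setting and the description of critical simplices from the last two papers, and use none of their distributional results. Bauer and Roll \cite{bauerroll} find vertex orders for which apparent pairs collapse the Vietoris--Rips complexes of tree metrics. Random relabellings are explored experimentally in \cite{abl}. Optimising over all acyclic matchings is NP-hard \cite{joswig}. We know of no earlier work on the extremal vertex orders of a random complex.

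The graph structure behind Theorem \ref{thm:optimal} is an order that starts with an $r$-clique and gives every later vertex at least $r$ earlier neighbours. Angel and Kolesnik \cite{angel} call the initial clique a \emph{seed}. They study seeds for fixed $r$ in sparse random graphs, where growth must pass a bottleneck of logarithmic size. We need the largest seed when $p$ is constant, and we show that its size is $(1+o(1))\ln n/\kappa(p)$. The maximum in \eqref{eq:kappa} locates the corresponding bottleneck. The number $(3-\sqrt5)/2\approx0.382$ is known as the threshold for a dominating clique in $\gnp$ \cite{culberson,nehez}. Our threshold $\tau_1$ is strictly larger because of this bottleneck.

We construct good orders in a planted model and transfer the conclusion to $\gnp$, a strategy familiar from random constraint satisfaction \cite{aco}. The transfer uses a truncated second moment of the likelihood ratio, as in the detection problem of \cite{acv}. The first phase of maximum cardinality search is the greedy clique algorithm, whose analysis goes back to \cite{gm}.

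\subsection*{Organisation and notation}

Section \ref{sec:prelim} defines the models and the matching. Section \ref{sec:tools} collects concentration inequalities and proves our results on seeds and the planted model. Theorems \ref{thm:optimal}, \ref{thm:multi} and \ref{thm:algorithm} are proved in Sections \ref{sec:optimal}, \ref{sec:multi} and \ref{sec:algorithm} respectively, except that all claims about $\pi^*$ are treated in Section \ref{sec:algorithm}. Appendix \ref{sec:appendix} contains the calculus of $\kappa$.

The vertex set is $[n]=\{1,\ldots,n\}$, and throughout
\[
m=\lceil\ln^2n\rceil .
\]
Implicit constants may depend on the fixed parameters, but never on $n$ or on the order. The statement ``w.h.p.\ $Y=n^{\theta+o(1)}$'' means that for each $\delta>0$, w.h.p.\ $n^{\theta-\delta}\le Y\le n^{\theta+\delta}$. We write $D(w\|p)=w\ln\frac wp+(1-w)\ln\frac{1-w}{1-p}$, with $0\ln0=0$. In the clique complex, $z=1-p^k$.

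\section{Topological preliminaries}\label{sec:prelim}

\subsection{The random models}

A \textbf{simplicial complex} on $[n]$ is a family of nonempty subsets of $[n]$ that contains all singletons and is closed under taking nonempty subsets. Its members of size $k+1$ are the \textbf{$k$-simplices}. Adjacency always refers to the graph formed by the $1$-simplices.

\begin{definition}[see \cite{costafarber,tnr2}]
For $\alpha\subseteq[n]$ with $|\alpha|\ge2$, let $\xi_\alpha$ be independent Bernoulli variables with means $p_{|\alpha|-1}$. A nonempty set $s$ is a simplex of $\multixnp$ if $\xi_\alpha=1$ for all $\alpha\subseteq s$ with $|\alpha|\geq2$.
\end{definition}

Call a vertex $u\notin s$ an \textbf{apex} of a set $s$ if $\xi_{\alpha\cup\{u\}}=1$ for every nonempty $\alpha\subseteq s$. When $s$ is a simplex, this says that $s\cup\{u\}$ is a simplex. In $\xnp$ an apex is a common neighbour. A set of size $l$ is a simplex with probability $\rho^+(l)$, and a given outside vertex is its apex with probability $\rho(l)$. Pascal's rule gives
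\begin{equation}\label{eq:rho}
\rho^+(k+1)=\rho^+(k)\rho(k),\qquad \rho(k+1)=p_1q\,\rho(k).
\end{equation}

\subsection{Vertex orders and the lexicographical matching}

An \textbf{order} is a listing $\pi=(v_1,\ldots,v_n)$ of the vertices. For a simplex $s$, let $s_-$ be $s$ with its first vertex removed. Let $B_j$ be the set of neighbours of $v_j$ among $v_1,\ldots,v_{j-1}$, so that $b_j=|B_j|$.

\begin{definition}
Suppose a simplex $s$ has an apex that precedes all its vertices, and let $u$ be the earliest such apex. The \textbf{lexicographical matching} pairs $s$ with $s\cup\{u\}$, and we say that $s$ is \textbf{matched upwards}. A simplex that lies in no pair is \textbf{critical}.
\end{definition}

These pairs form an acyclic partial matching \cite[Section 2.2]{tnr2}. The vertex $v_j$ is critical exactly when $b_j=0$.

\begin{example}
Take the path with edges $\{1,2\}$ and $\{2,3\}$. Under the order $(1,2,3)$ only $\{1\}$ is critical. Under $(1,3,2)$ the critical simplices are $\{1\}$, $\{3\}$ and $\{2,3\}$.
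\end{example}

The first assertion of the next lemma restates \cite[Lemma 6.1]{tnr2}.

\begin{lemma}\label{lem:critical}
A simplex $s$ with $|s|\ge2$ and first vertex $v_j$ is critical if and only if $s$ has no apex in $B_j$ and $s_-$ has an apex preceding $v_j$. In a clique complex this requires $b_j<j-1$.
\end{lemma}

\begin{proof}
Every apex of $s$ preceding $v_j$ lies in $B_j$, so the first condition says that $s$ is not matched upwards. The simplex is matched with a face exactly when $v_j$ is the earliest apex of $s_-$, which is the negation of the second condition. In a clique complex with $b_j=j-1$, an apex of $s_-$ preceding $v_j$ is adjacent to $v_j$ and is therefore an apex of $s$.
\end{proof}

\begin{definition}
The \textbf{seed size} $r(\pi)$ is the largest $r\le n-1$ such that $b_j\ge\min(j-1,r)$ for all $j$.
\end{definition}

The first $r(\pi)+1$ vertices of $\pi$ form a clique. If $r(\pi)<n-1$, then by maximality some $j$ has $b_j=r(\pi)<j-1$.

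\section{Probabilistic tools}\label{sec:tools}

\subsection{Concentration inequalities}

For $Y\sim\Bin(l,p)$ we use Chernoff's bound $\PP(Y\le(1-\epsilon)lp)\le e^{-\epsilon^2lp/2}$. We also use the standard estimates
\begin{equation}\label{eq:binomial}
\frac{1}{l+1}e^{-lD(r/l\|p)}\le\PP(Y\ge r)\le e^{-lD(r/l\|p)}\qquad\text{for integers } r\in[lp,l].
\end{equation}
The following extension of Janson's inequality is due to Riordan and Warnke.

\begin{theorem}[{\cite[Theorem 1]{rw}}]\label{thm:janson}
Let $A_i$ be finitely many increasing events determined by independent Bernoulli variables, and let $Y$ be the number that occur. Put $\mu=\EE Y$ and $\Delta=\sum\PP(A_i\cap A_j)$, summed over ordered pairs $i\ne j$ with $A_i$ and $A_j$ dependent. Then
\[
\PP(Y\le\mu/2)\le\exp\Big(-\frac{\mu^2}{8(\mu+\Delta)}\Big).
\]
\end{theorem}

The next lemma is Hoeffding's argument for $U$-statistics \cite[Section 5]{hoeffding}.

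\begin{lemma}\label{lem:ustat}
Let $I_t$ be indicators with common mean $\mu$, indexed by the $k$-subsets of an $N$-set. Suppose that the indicators of pairwise disjoint sets are mutually independent. Let $\bar I$ be the average of all the $I_t$, and let $l=\lfloor N/k\rfloor$. Then for $x>0$,
\[
\PP\Big(|\bar I-\mu|\ge\sqrt{2\mu x/l}+x/l\Big)\le2e^{-x}.
\]
\end{lemma}

\begin{proof}
The sum of $I_t$ over $l$ disjoint sets is $\Bin(l,\mu)$, and $l\bar I$ is the average of all such sums. By Jensen's inequality, the moment generating function of $l\bar I$ is at most that of the binomial. The claim is Bernstein's inequality, whose proof uses only this function.
\end{proof}

\subsection{Seeds and a planted model}

Define
\[
w(y)=\begin{cases}1,&0\le y\le1,\\ 1/y,&1\le y\le1/p,\\ p,&y\ge1/p,\end{cases}\qquad\qquad g(y)=y\,D(w(y)\|p).
\]
By \eqref{eq:binomial}, a vertex of $\gnp$ has at least $\min(i,r)$ neighbours in a given set of $i$ other vertices with probability at most $e^{-rg(i/r)}$. The following lemma is proved in Appendix \ref{sec:appendix}.

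\begin{lemma}\label{lem:calculus}
\begin{enumerate}
\item The function $g$ is uniformly continuous on $[0,\infty)$, and $g(y)<\ln(1/p)$ for $y\neq1$.
\item We have $\kappa(p)=\max_{x>0}\frac1x\int_0^xg(y)\,dy$ and $\frac12\ln\frac1p<\kappa(p)\le(1-\frac p2)\ln\frac1p$.
\item The exponent $\theta_k(p)$ is strictly increasing in $k$ and strictly decreasing in $p$, with a unique zero $\tau_k$. Moreover $(3-\sqrt5)/2<\tau_k^k<1/2$ and $\tau_k^k\to(3-\sqrt5)/2$.
\end{enumerate}
\end{lemma}

By uniform continuity, as $r\to\infty$,
\begin{equation}\label{eq:riemann}
\frac1l\sum_{i=0}^{l-1}g(i/r)=\frac rl\int_0^{l/r}g(y)\,dy+o(1)\le\kappa+o(1),\qquad\text{uniformly in } l\ge1.
\end{equation}

\begin{proposition}\label{prop:noseed}
For each $\epsilon>0$, w.h.p.\ every order of $\gnp$ has $r(\pi)\le(\kappa^{-1}+\epsilon)\ln n$.
\end{proposition}

\begin{proof}
Let $r=\lceil(\kappa^{-1}+\epsilon)\ln n\rceil$, let $x$ attain the maximum in Lemma \ref{lem:calculus}(2), and put $h=\lfloor xr\rfloor$. For a fixed sequence of $h$ distinct vertices, the variables $b_1,\ldots,b_h$ are independent. By \eqref{eq:riemann}, the expected number of sequences with $b_j\ge\min(j-1,r)$ for all $j\le h$ is at most
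\[
n^h\exp\Big(-r\sum_{i=0}^{h-1}g(i/r)\Big)=\exp\Big(h\big[\ln n-(\kappa+o(1))r\big]\Big)\longrightarrow0.\qedhere
\]
\end{proof}

In the other direction, fix $0<\beta<1/\kappa$ and put $r=\lfloor\beta\ln n\rfloor$ and $w_j=w((j-1)/r)$. The \textbf{planted model} $\QQ$ is the law of the graph on $[n]$ in which each pair $\{i,j\}$ with $i<j$ is an edge independently with probability $w_j$. Under $\QQ$ the first $r+1$ vertices form a clique. Each later vertex $j$ has $\max(r,p(j-1))$ earlier neighbours on average.

\begin{theorem}\label{thm:planting}
Sample a graph from $\QQ$ and permute its vertices uniformly at random. The total variation distance between the resulting law and the law $\PP$ of $\gnp$ tends to $0$.
\end{theorem}

\begin{proof}
Write $\beta\kappa=1-3\eta$ and $h=\lceil r/p\rceil$, so that $w_j=p$ for $j>h$. Put $\ell_j(1)=w_j/p$ and $\ell_j(0)=(1-w_j)/(1-p)$. For an injection $\phi:[h]\to[n]$ and $S\subseteq[h]$ let
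\[
L_{\phi,S}=\prod_{i,j\in S,\ i<j}\ell_j\big(\xi_{\{\phi(i),\phi(j)\}}\big),\qquad L_\phi=L_{\phi,[h]}.
\]
Let $\QQ_\phi$ be the law with density $L_\phi$ relative to $\PP$. The density $L$ of the permuted graph is the average of $L_\phi$ over all $\phi$. We must show that $\EE|L-1|\to0$, where $\EE$ refers to $\PP$. Define the events
\[
\mathcal G_\phi=\big\{L_{\phi,S}\le n^{(1-\eta)|S|}\text{ for all }S\subseteq[h]\big\},
\]
and let $L'$ be the average of $L_\phi\mathbf 1_{\mathcal G_\phi}$.

\emph{First moment.} Under $\QQ_\phi$ the factors of $L_{\phi,S}$ are independent. For $\nu\in(0,1]$, the $\nu$-th moment of a factor $\ell_j$ is
\[
w_j\Big(\frac{w_j}{p}\Big)^\nu+(1-w_j)\Big(\frac{1-w_j}{1-p}\Big)^\nu\le\exp\big(\nu D(w_j\|p)+c\nu^2\big),
\]
where $c$ depends only on $p$. This follows from Taylor's theorem, since the second derivative in $\nu$ of the left side is bounded uniformly over $w_j\in[p,1]$.

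Let $S=\{j_1<\dots<j_l\}$. Since $j_i\ge i$ and $D(w_j\|p)$ is nonincreasing in $j$, \eqref{eq:riemann} gives
\[
\sum_{i=1}^l(i-1)D(w_{j_i}\|p)\le\sum_{i=1}^l(i-1)D(w_i\|p)=r\sum_{i=0}^{l-1}g(i/r)\le(1-3\eta+o(1))\,l\ln n.
\]
As $h=O(\ln n)$, we can fix $\nu>0$ such that $c\nu h\le\frac\eta2\ln n$ for large $n$. There are at most $hl$ factors, so for large $n$ the $\nu$-th moment of $L_{\phi,S}$ under $\QQ_\phi$ is at most $n^{\nu(1-2\eta)l}$. Markov's inequality and a union bound give
\[
\QQ_\phi(\mathcal G_\phi^c)\le\sum_{l\ge1}\binom hl n^{-\nu\eta l}\longrightarrow0 .
\]
Hence $\EE L'\to1$ and $\EE(L-L')\to0$.

\emph{Second moment.} Given two injections $\phi$ and $\psi$, let $S=\phi^{-1}(\psi([h]))$. On $\mathcal G_\phi$ we bound the part $L_{\phi,S}$ of $L_\phi$ by $n^{(1-\eta)|S|}$. The other factors of $L_\phi$ involve pairs not contained in $\psi([h])$. Under $\PP$ they are independent of each other and of $L_\psi$, and all these variables have mean $1$. Therefore
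\[
\EE\big[L_\phi\mathbf 1_{\mathcal G_\phi}L_\psi\mathbf 1_{\mathcal G_\psi}\big]\le n^{(1-\eta)|S|}.
\]
For independent uniform $\phi$ and $\psi$, the probability that $|S|=l$ is at most $\binom hl(h/n)^l$. Thus $\EE L'^2\le(1+hn^{-\eta})^h\to1$. It follows that $\EE(L'-1)^2\to0$, and so $\EE|L-1|\le\EE(L-L')+\EE|L'-1|\to0$.
\end{proof}

\section{Optimal orders in the random clique complex}\label{sec:optimal}

\subsection{A lower bound for every order}

A vertex with few earlier neighbours and at least one earlier non-neighbour is the first vertex of many critical simplices. We need this to hold however the earlier neighbours were selected.

\begin{proposition}\label{prop:lower}
Let $p^k\le1/2$. There is $c=c(p,k)>0$ such that for each $\epsilon>0$, w.h.p.\ every order of $\xnp$ with $n^kz^{r(\pi)}\ge n^\epsilon$ satisfies
\[
C_k(\pi)\ge c\,n^kz^{r(\pi)}.
\]
\end{proposition}

\begin{proof}
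Fix distinct vertices $u,v$ and a set $B$ of $b$ further vertices, where $n^kz^b\ge n^\epsilon$. In particular $b=O(\ln n)$. For a $k$-set $t$ disjoint from $B\cup\{u,v\}$, let $A_t$ be the event that $t$ is a clique, that $u$ and $v$ are apexes of $t$, and that $t$ has no apex in $B$. The number $Y(u,v,B)$ of these events that occur has mean
\[
\mu=\binom{n-b-2}{k}p^{\binom k2+2k}z^b\ge2c\,n^kz^b
\]
for a suitable $c$ and large $n$.

Replace the indicator of each edge meeting $B$ by its complement. In the new variables all the events $A_t$ are increasing. Events of disjoint sets are independent. If $|t\cap t'|=i$, then the conditions on $B$ alone give
\[
\PP(A_t\cap A_{t'})\le f(i)^b,\qquad f(i)=1-2p^k+p^{2k-i}.
\]
Since $1-2p^k\ge0$, the function $f$ is log-convex. As $f(0)=z^2$ and $f(k)=z$, we obtain $f(i)\le z^{2-i/k}$. Hence, with the term $i=k$ accounting for $\mu$,
\[
\frac{\mu+\Delta}{\mu^2}=O\Big(\sum_{i=1}^kn^{-i}z^{-bi/k}\Big)=O\Big(\sum_{i=1}^k(n^kz^b)^{-i/k}\Big)=O(n^{-\epsilon/k}).
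\]
By Theorem \ref{thm:janson}, $Y(u,v,B)\ge cn^kz^b$ except with probability $\exp(-\Omega(n^{\epsilon/k}))$. There are $\exp(O(\ln^2n))$ triples $(u,v,B)$, so w.h.p.\ the bound holds for all of them.

Now let $\pi$ be as in the statement, and choose $j$ with $b_j=r(\pi)<j-1$. Take $v=v_j$ and $B=B_j$, and let $u$ be an earlier non-neighbour of $v$. If $A_t$ occurs, the vertices of $t$ are neighbours of $v_j$ outside $B_j$, so they all come after $v_j$. The simplex $s=t\cup\{v_j\}$ has no apex in $B_j$, while $s_-=t$ has the apex $u$. By Lemma \ref{lem:critical} it is critical.
\end{proof}

\subsection{Threshold theorem}

\begin{proposition}\label{prop:upper}
Fix $p\in(0,1)$, $d\ge1$ and $\delta>0$. W.h.p.\ $\xnp$ has an order with $r(\pi)\ge(\kappa^{-1}-\delta)\ln n$ and $C_k(\pi)\le n^{\theta_k(p)+\delta}$ for all $k\in[d]$.
\end{proposition}

\begin{proof}
The existence of such an order is invariant under relabelling. By Theorem \ref{thm:planting}, it suffices to show that the order $(1,\ldots,n)$ works w.h.p.\ under $\QQ$, for a suitable $\beta<1/\kappa$.

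Fix $\epsilon\in(0,1)$ and put $\mu_j=\max(r,p(j-1))$. Let $\mathcal E$ be the event that $b_j\ge(1-\epsilon)\mu_j$ for all $j>r+1$. Chernoff's bound gives
\[
\QQ(\mathcal E^c)\le\sum_je^{-\epsilon^2\mu_j/2}=O\big(re^{-\epsilon^2r/2}\big)\longrightarrow0.
\]
For $j\le r+1$ we have $b_j=j-1$. So on $\mathcal E$ the seed size is at least $(1-\epsilon)r$. Also, by Lemma \ref{lem:critical}, every critical $k$-simplex has first vertex $j>r+1$.

Fix such a $j$ and a $k$-set $t$ of later vertices. Given $B_j$, the edges between $B_j$ and $t$ are independent, and each has probability at least $p$. Hence $t$ has no apex in $B_j$ with conditional probability at most $(1-p^k)^{b_j}$. Summing over $j$ and $t$,
\[
\EE_\QQ[C_k\mathbf 1_{\mathcal E}]\le n^k\sum_j(1-p^k)^{(1-\epsilon)\mu_j}=O\big(r\,n^k(1-p^k)^{(1-\epsilon)r}\big)=n^{k+(1-\epsilon)\beta\ln(1-p^k)+o(1)}.
\]
Choose $\epsilon$ and $\beta$ with $(1-\epsilon)\beta$ close enough to $1/\kappa$, and apply Markov's inequality for each $k\in[d]$.
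\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optimal}]
If $p>\tau_k$, then $\theta_1\le\dots\le\theta_k<0$. Apply Proposition \ref{prop:upper} with $d=k$ and $\delta<\min(-\theta_k,1/\kappa)$. The integers $C_1,\ldots,C_k$ are then less than $1$, so they vanish. Since $r(\pi)\ge1$, only the first vertex is critical.

If $p<\tau_k$, then $\theta_k>0$ and $p^k<1/2$. Fix $\delta\in(0,\theta_k)$. By Proposition \ref{prop:noseed}, w.h.p.\ every order has $n^kz^{r(\pi)}\ge n^{\theta_k-\delta}$. Proposition \ref{prop:lower} then gives $\min_\pi C_k(\pi)\ge cn^{\theta_k-\delta}$. The matching upper bound is Proposition \ref{prop:upper}.
\end{proof}

\begin{remark}
Propositions \ref{prop:noseed} and \ref{prop:upper} also show that w.h.p.\ $\max_\pi r(\pi)=(1+o(1))\ln n/\kappa(p)$. At $p=\tau_k$ we obtain $\min_\pi C_k(\pi)\le n^{o(1)}$, but we do not decide whether the minimum is zero.
\end{remark}

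\section{All orders in the multi-parameter model}\label{sec:multi}

In this section the parameters are as in Theorem \ref{thm:multi}, so $z\in(0,1)$. The clique complex is included.

\subsection{Uniform estimates}

For a vertex $v$ and a set $B$ of its neighbours, let $U(v,B)$ count the $k$-sets $t$, disjoint from $B\cup\{v\}$, for which $t\cup\{v\}$ is a simplex with no apex in $B$. In any order, $U(v_j,B_j)$ is exactly the number of $k$-simplices with first vertex $v_j$ that are not matched upwards.

\begin{lemma}\label{lem:uniform}
W.h.p.\ $\multixnp$ has the following properties.
\begin{enumerate}
\item For every order and every set $t$ with $0\le|t|\le k$, only $O(\ln n)$ simplices $s$ with $s_-=t$ are not matched upwards.
\item Every set $S$ of $m$ vertices lies in a set $R$ of at most $2m$ vertices such that each $(k+1)$-set disjoint from $R$ has at least $\rho(k+1)m/2$ apexes in $S$. In $\xnp$, the set $R$ can be computed from $S$ in polynomial time.
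\item For every vertex $v$ and every set $B$ of its neighbours,
\[
U(v,B)=\binom nk\rho^+(k+1)z^{|B|}+O\big(n^{k-1/2}z^{|B|/2}\ln^2n+n^{k-1}\ln^4n\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Define a graph $G_t$ on $[n]\setminus t$ by joining $u$ and $v$ when $\xi_{\alpha\cup\{u,v\}}=1$ for all $\alpha\subseteq t$. Its edges are independent, with a constant probability $p'>0$. It has an independent set of size $h$ with probability at most $n^h(1-p')^{\binom h2}$. By a union bound, w.h.p.\ every $G_t$ has independence number $O(\ln n)$.

Suppose $t\cup\{u\}$ and $t\cup\{v\}$ are simplices with first vertices $u$ and $v$, where $u$ precedes $v$. If $u$ and $v$ are joined in $G_t$, then $u$ is an apex of $t\cup\{v\}$, which is therefore matched upwards. So the first vertices of the simplices being counted form an independent set in $G_t$.

(2) Call a $(k+1)$-set disjoint from $S$ \emph{bad} if it has fewer than $\rho(k+1)m/2$ apexes in $S$. This has probability $e^{-\Omega(m)}$, independently for disjoint sets. The probability that some $S$ has $\lfloor m/(k+1)\rfloor$ disjoint bad sets is thus at most $n^{2m}e^{-\Omega(m^2)}\to0$. Take $R$ to be the union of $S$ and a maximal family of disjoint bad sets. Such a family can be found greedily.

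(3) First let $|B|\le m$, and condition on $\xi_{\{u,v\}}=1$ for all $u\in B$. Whether $t$ is counted then depends only on variables $\xi_\alpha$ with $\alpha\subseteq t\cup B\cup\{v\}$ and $\alpha\cap t\ne\varnothing$. So disjoint sets $t$ are counted independently. The set $t\cup\{v\}$ is a simplex with probability $\rho^+(k+1)$. Independently of this and of each other, the vertices of $B$ are its apexes with conditional probability $\rho(k+1)/p_1=1-z$.

Apply Lemma \ref{lem:ustat} with $\mu=\rho^+(k+1)z^{|B|}$, $N=n-|B|-1$ and $x=\ln^4n$. Since $\binom Nk=\binom nk+O(mn^{k-1})$, the estimate holds except with probability $2e^{-x}$. There are only $\exp(O(\ln^3n))$ pairs $(v,B)$ with $|B|\le m$, so w.h.p.\ it holds for all of them.

If $|B|>m$, take $B'\subset B$ of size $m$. Since $z^m$ decays faster than any power of $n$, both $U(v,B)\le U(v,B')$ and the main term are $O(n^{k-1}\ln^4n)$.
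\end{proof}

\subsection{Approximation theorem and extremal orders}

\begin{proof}[Proof of Theorem \ref{thm:multi}, apart from the claim about $\pi^*$]
Assume the properties in Lemma \ref{lem:uniform}, and write $F(\pi)=\sum_jz^{b_j}$.

(1) Let $f_i$ be the number of $i$-simplices, and let $U_i$ be the number of them that are not matched upwards. Exactly $f_{k-1}-U_{k-1}$ of the $k$-simplices are matched with a face, so
\[
C_k=U_k+U_{k-1}-f_{k-1}.
\]
Lemma \ref{lem:uniform}(1) gives $U_{k-1}=O(n^{k-1}\ln n)$. By Lemma \ref{lem:ustat}, w.h.p.\ $f_{k-1}=\binom nk\rho^+(k)+O(n^{k-1/2}\ln^2n)$. It remains to estimate $U_k=\sum_jU(v_j,B_j)$.

Let $S=\{v_1,\ldots,v_m\}$ and take $R$ from Lemma \ref{lem:uniform}(2). A $k$-simplex $s$ with first vertex outside $R$ comes entirely after $S$. If it is not matched upwards, it has no apex in $S$, so $s_-$ must meet $R$. Hence, by Lemma \ref{lem:uniform}(1),
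\[
\sum_{v_j\notin R}U(v_j,B_j)=O(mn^{k-1}\ln n).
\]
Each $v_j\notin R$ lies in a $(k+1)$-set disjoint from $R$, so $b_j\ge\rho(k+1)m/2$. These vertices therefore contribute $O(1/n)$ in total to $F(\pi)$. Applying Lemma \ref{lem:uniform}(3) to the at most $2m$ vertices of $R$, we obtain
\[
U_k=\binom nk\rho^+(k+1)F(\pi)+O(n^{k-1/2}\ln^4n),
\]
which proves part 1.

(2) Since $b_j\le j-1$, every order has $F(\pi)\ge(1-z^n)/(1-z)$. Lemma \ref{lem:mcs} below, which concerns only the graph, shows that w.h.p.\ some order has $F(\pi)=1/(1-z)+o(1)$. By \eqref{eq:rho},
\[
\frac{\rho^+(k+1)}{1-z}=\frac{\rho^+(k)\rho(k)\,p_1}{\rho(k+1)}=\frac{\rho^+(k)}{q},
\]
and the value of the minimum follows from part 1.

(3) Let $\alpha_n=2\log_{1/(1-p_1)}n$. W.h.p.\ the underlying graph has independence number $\alpha=(1+o(1))\alpha_n$ \cite{gm}. Listing a largest independent set first gives $F(\pi)\ge\alpha$.

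For the upper bound, let $V_d=\{v_j:b_j\le d\}$. Greedy colouring along $\pi$ uses at most $d+1$ colours on $V_d$, so $|V_d|\le(d+1)\alpha$ for every $d$. Now fix $d$ and $\epsilon>0$, and put $h=\lceil(1+\epsilon)\alpha_n\rceil$. Any $h$ vertices of $V_d$ span at most $dh$ edges. The expected number of $h$-sets spanning so few edges is at most
\[
n^hh^{2dh}(1-p_1)^{\binom h2-dh}=n^{-(\epsilon+o(1))h}\longrightarrow0.
\]
So w.h.p.\ every order has $|V_d|<h$, and hence
\[
F(\pi)\le h+\alpha\sum_{b>d}(b+1)z^b.
\]
Taking $d$ large and $\epsilon$ small gives $\max_\pi F(\pi)=(1+o(1))\alpha_n$. Part 1 completes the proof.
\end{proof}

\section{Efficiently computable orders}\label{sec:algorithm}

\subsection{Maximum cardinality search}

We use the following \emph{deletion property} of $\pi^*=(v_1,\ldots,v_n)$. If a set $t$ contains none of $v_1,\ldots,v_j$, then these are also the first $j$ vertices chosen by the search on the graph with $t$ deleted. This is immediate by induction on $j$. For fixed $t$, the latter search is independent of all edges meeting $t$.

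\begin{lemma}\label{lem:mcs}
Fix $\epsilon\in(0,1)$ and let $r=\lfloor(1-\epsilon)\log_{1/p}n\rfloor$. W.h.p.\ the order $\pi^*$ of $\gnp$ satisfies
\[
b_j\ge\min(j-1,r)\ \text{ for }j\le m,\qquad b_j\ge pm/2\ \text{ for }j>m,\qquad r(\pi^*)\le(1+\epsilon)\log_{1/p}n.
\]
In particular, $\sum_jz^{b_j}=1/(1-z)+o(1)$ for any fixed $z\in(0,1)$.
\end{lemma}

\begin{proof}
Let $\Gamma_i$ be the set of common neighbours of $v_1,\ldots,v_i$, with $\Gamma_0=[n]$. While $\Gamma_i\neq\varnothing$, the search takes $v_{i+1}=\min\Gamma_i$, and no edge inside $\Gamma_i$ needs to have been exposed. So, conditionally on the exposed edges, $|\Gamma_{i+1}|\sim\Bin(|\Gamma_i|-1,p)$.

It follows that $\EE|\Gamma_i|\le np^i$. Hence w.h.p.\ $\Gamma_i=\varnothing$ for $i=\lceil(1+\epsilon)\log_{1/p}n\rceil$, which gives the third claim. Applying Chernoff's bound at each step shows that w.h.p.
\[
|\Gamma_i|\ge np^i(1-1/\ln n)^i=\Omega(n^\epsilon)\qquad\text{for all } i\le r.
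\]
In particular $|\Gamma_r|\ge m$. So $b_j=j-1$ for $j\le r+1$, and a vertex of $\Gamma_r$ is still available at every step $j\le m$. This gives the first claim.

By the deletion property, the probability that a given vertex lies outside $\{v_1,\ldots,v_m\}$ and has fewer than $pm/2$ neighbours there is at most $e^{-pm/8}$. A union bound gives the second claim. Finally,
\[
\frac{1-z^n}{1-z}\le\sum_jz^{b_j}\le\frac1{1-z}+mz^r+nz^{pm/2}.\qedhere
\]
\end{proof}

With $p=p_1$, this lemma and Theorem \ref{thm:multi}(1) complete the proof of Theorem \ref{thm:multi}(2). We now return to $\xnp$, where
\begin{equation}\label{eq:gamma}
n^kz^{(1+\eta)\log_{1/p}n}=n^{\gamma_k-\eta(k-\gamma_k)}\qquad\text{for every real }\eta.
\end{equation}
Note that $\gamma_k$ increases with $k$, and that it has the same sign as $1/2-p^k$.

\begin{proof}[Proof of Theorem \ref{thm:algorithm}(1)]
By the deletion property, a fixed $(k+1)$-set avoids $\{v_1,\ldots,v_m\}$ and has no apex there with probability at most $(1-p^{k+1})^m$. So w.h.p.\ every critical $k$-simplex has first vertex $v_j$ with $j\le m$. By Lemmas \ref{lem:critical} and \ref{lem:mcs}, w.h.p.\ each such first vertex has $b_j\ge r$.

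Fix $j\le m$ and a $k$-set $t$. Suppose $t\cup\{v_j\}$ is critical with first vertex $v_j$, and $b_j\ge r$. Then, in the search with $t$ deleted, the $j$-th vertex has at least $r$ earlier neighbours and none of them is an apex of $t$. This has probability at most $z^r$. The expected number of such pairs $(j,t)$ is therefore at most $mn^kz^r$.

Since $\epsilon$ is arbitrary, \eqref{eq:gamma} and Markov's inequality give $C_k(\pi^*)\le n^{\gamma_k+\delta}$ w.h.p., for each $\delta>0$. If $p^k>1/2$, applying this in each dimension up to $k$ shows that all these counts vanish. If $p^k<1/2$, the matching lower bound follows from Proposition \ref{prop:lower}, \eqref{eq:gamma} and the bound on $r(\pi^*)$ in Lemma \ref{lem:mcs}.
\end{proof}

\subsection{Equivalence with Karp's problem}

\begin{proof}[Proof of Theorem \ref{thm:algorithm}(2)]
We may assume $\delta<\gamma_k$. Put $\epsilon=\delta/(2(k-\gamma_k))$. By \eqref{eq:gamma} and Proposition \ref{prop:lower}, w.h.p.\ every order with $r(\pi)\le(1+\epsilon)\log_{1/p}n$ has $C_k(\pi)\ge cn^{\gamma_k-\delta/2}>n^{\gamma_k-\delta}$. Every other order begins with a clique of the required size.
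\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:algorithm}(3)]
We may assume $1+\epsilon<1/p$. By Lemma \ref{lem:calculus}(1), there is $\eta\in(0,\epsilon)$ with
\[
(1+\eta)\,g\Big(\frac{1+\epsilon}{1+\eta}\Big)<\ln\frac1p.
\]
Put $h=\lfloor(1+\epsilon)\log_{1/p}n\rfloor$ and $r=\lceil(1+\eta)\log_{1/p}n\rceil$. By \eqref{eq:binomial}, a vertex outside a fixed $h$-set has at least $r$ neighbours in it with probability at least $e^{-rg(h/r)}/(h+1)\ge n^{-1+\zeta}$, for some constant $\zeta>0$ and large $n$. So the $h$-set has fewer than $m$ such outside vertices with probability $\exp(-\Omega(n^\zeta))$. By a union bound, w.h.p.\ every $h$-set has at least $m$ of them. Assume this and the properties in Lemma \ref{lem:uniform}.

Given a clique of the stated size, the algorithm proceeds as follows.
\begin{enumerate}
\item List $h$ vertices of the clique, and call this set $K$.
\item List $m-h$ further vertices, each with at least $r$ neighbours in $K$. Let $S$ be the set of the $m$ vertices listed so far.
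\item Compute $R\supseteq S$ as in Lemma \ref{lem:uniform}(2). List $[n]\setminus R$, and then $R\setminus S$.
\end{enumerate}

We count critical $k$-simplices by their first vertex. None starts in $K$, by Lemma \ref{lem:critical}. Each $v_j\in S\setminus K$ has $b_j\ge r$. By Lemma \ref{lem:uniform}(3) and the inequality of arithmetic and geometric means, it is the first vertex of $O(n^kz^r+n^{k-1}\ln^4n)$ of them.

A critical $k$-simplex $s$ that starts outside $S$ has no apex in $S$, so it meets $R\setminus S$. This set is listed last, so the last vertex of $s$ lies in it, and $s_-$ meets $R$. By Lemma \ref{lem:uniform}(1) there are $O(mn^{k-1}\ln n)$ such simplices. Altogether, by \eqref{eq:gamma},
\[
C_k(\pi)=O\big(n^{\gamma_k-\eta(k-\gamma_k)}\ln^2n+n^{k-1}\ln^6n\big).
\]
The assumption $p+p^k<1$ is equivalent to $\gamma_k>k-1$. So any positive $\delta<\min\{\eta(k-\gamma_k),\,\gamma_k-k+1\}$ works.
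\end{proof}

\begin{remark}
Each reduction is valid for all input orders or cliques on a single event of probability $1-o(1)$. Both therefore apply to randomised algorithms, and lose only $o(1)$ in success probability. When $1-p\le p^k<1/2$, we have only the reduction in part 2.
\end{remark}

\appendix
\section{Proof of Lemma \ref{lem:calculus}}\label{sec:appendix}

\begin{proof}
Write $a=\ln(1/p)$.

(1) The function $g$ is continuous, equals $ay$ on $[0,1]$, and vanishes on $[1/p,\infty)$. In particular it is uniformly continuous. For $1<y<1/p$,
\[
g(y)=a+(y-1)\ln\frac{y-1}{1-p}-y\ln y,\qquad g'(y)=\ln\frac{y-1}{(1-p)y}<0.
\]
So $g$ attains its maximum $a$ only at $y=1$.

(2) The bracket in \eqref{eq:kappa} equals $a/2$ at $x=1$ and has derivative $g(x)$, so it is $\int_0^xg$. The average $\frac1x\int_0^xg$ increases on $(0,1]$ and decreases on $[1/p,\infty)$. Its maximum over $x>0$ is therefore $\kappa(p)$. At $x=1$ the average is $a/2$ and has derivative $a/2>0$, so $\kappa>a/2$. For $1\le x\le1/p$, the bound $g\le a$ shows that the average is at most $a(1-\frac1{2x})\le a(1-\frac p2)$.

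(3) The function $g$ is jointly continuous in $(y,p)$ and nonincreasing in $p$. Hence $\kappa$ is continuous and nonincreasing. The quantity $-\ln(1-p^k)$ is positive, strictly increasing in $p$ and decreasing in $k$, which gives both monotonicity claims. By part 2, $\theta_k(p)\to k$ as $p\to0$ and $\theta_k(p)\to-\infty$ as $p\to1$. So $\theta_k$ has a unique zero.

Put $y=\tau_k^k$. The equation $\theta_k(\tau_k)=0$ reads $-\ln(1-y)=k\kappa(\tau_k)$, so part 2 gives
\[
\frac12\ln\frac1y<\ln\frac1{1-y}\le\Big(1-\frac{\tau_k}2\Big)\ln\frac1y .
\]
The left inequality says $(1-y)^2<y$, that is, $y>(3-\sqrt5)/2$. The right one implies $y<1/2$. Consequently $\tau_k\to1$ as $k\to\infty$, and every limit point of $y$ satisfies $(1-y)^2=y$. Thus $y\to(3-\sqrt5)/2$.
\end{proof}

\end{document}
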